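# Persistent Linear Sketching in Every Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *persistent sketch* summarizes a stream so that any past time window can be queried with a small additive error $\Delta$. Wei, Luo, Yi, Du and Wen introduced the notion for the Count-Min and AMS Sketches. Their space grows like $m/\Delta$ on a stream of $m$ updates, and for Count-Min like $m/\Delta^2$ if the updates are i.i.d.

We show that these rates are instances of a law that holds for every integer linear sketch and every norm on its counters. Let $W$ be the least radius of a random noise that hides one update up to total variation distance $1/2$. Assume that $\Delta\ge W$ and that the stream is long enough. Then the smallest weighted sample of the updates that answers all windows, with total absolute weight at most $3m$, has worst-case size $\Theta(mW/\Delta)$. Such a sample can be selected online, and every encoding needs $\Omega(mW/\Delta)$ bits. If also $\Delta\ge CW\log\log 4n$, where $n$ is the universe size, then the optimal space for i.i.d. streams from the hardest distribution is $\Theta(mW^2/\Delta^2)$ bits. A deterministic streaming algorithm attains this without knowing the distribution. All constants are absolute.

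The general constructions are non-uniform and bound space only. We give fast algorithms, in real arithmetic, for a uniform error on all counters and for a mean square error on any workload of linear queries.

## 1. INTRODUCTION

Remembering the past costs space, and one would like to know how much. For exact data structures, Driscoll, Sarnak, Sleator and Tarjan [7] gave a general answer: a pointer-based structure of bounded in-degree can keep all its versions with constant amortized space per change. Wei, Luo, Yi, Du and Wen [22] asked the same question about sketches, where some error is allowed and most changes must be forgotten.

Their techniques follow each counter separately, and their guarantees are proved for two particular sketches. This leaves three questions. What is the best way to make an arbitrary linear sketch persistent? Which property of the sketch decides the cost? And is their improvement from $m/\Delta$ to $m/\Delta^2$ on random streams special to a single counter?

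We answer all three with one parameter, the amount of noise needed to hide a single update. It involves neither time nor memory, and it is familiar from differential privacy. If this amount is $W$, then a fraction $\Theta(W/\Delta)$ of a long adversarial stream must be kept, while a long random stream costs $\Theta((W/\Delta)^2)$ bits per update. Section 1.4 gives the exact conditions.

### 1.1 Related Work

#### *Persistent sketches.*

Tao et al. [20] built an offline quantile summary for the history of a database. Work after [22] includes further persistent summaries [26], sketches for prefix and suffix queries [18], and matrix sketches [25]. Wei and Yi [23] used discrepancy to prove a space lower bound for planar range counting, which is a window problem if one axis is time. To our knowledge, the cost of persistence was not known for a general sketch and norm, on either adversarial or random streams.

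#### *Discrepancy and privacy.*

Repeated halving turns low-discrepancy colorings into small samples [1]. Discrepancy is related to factorization norms and private query release up to polylogarithmic factors [5, 14, 17]. These tools suggest worst-case bounds of our type with polylogarithmic losses. Our bounds lose only absolute constants.

The closest algorithmic work keeps a running sum in a stationary distribution. Liu, Sah and Sawhney [13] do this with a Gaussian. Smirnov and Vershynin [19] keep a randomly signed sum in a convex body by discarding steps, and bound the discards through the overlap of a density with its translates. Section 3 adapts their idea to updates without random signs, and Section 6 uses their cosine-squared density. Nearly shift-invariant distributions also underlie the recent proofs of the Komlós conjecture [9, 11]. Those works derive balancing from such a distribution. We also need the reverse direction, which extracts such a distribution from any short encoding.

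#### *Coding of random paths.*

For Gaussian processes, coding cost is tied to small ball probabilities [6]. This suggests a rate proportional to $1/\Delta^2$ for a fixed distribution as $\Delta\to\infty$. We prove a bound at finite $\Delta$ with no dependence on the dimension in its leading constant, and identify its coefficient as the square of the worst-case one.

### 1.2 Preliminaries

A *linear sketch* is a nonzero matrix $A\in\mathbb Z^{k\times n}$ with columns $a_1,\dots,a_n$ and entries of magnitude at most $M$. For a randomized sketch, $A$ is the matrix obtained after the hash functions are drawn.

A stream is a sequence $e_1,\dots,e_m\in\{0,1,\dots,n\}$, where $m\ge2$. The element $0$ means that nothing arrives, and $a_0=0$. To allow deletions, adjoin the columns $-a_i$. The counters at time $t$ are
$$x_t=\sum_{j\le t}a_{e_j},$$
and we call $(x_t)$ the *trajectory*. In the *random stream model* [22], the $e_t$ are i.i.d. from an unknown distribution $P$.

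A *word* has $\omega=\lceil\log(4mnM)\rceil$ bits, and $\log$ is binary. We write $\mathrm{tv}(X,Y)$ for the total variation distance between the laws of $X$ and $Y$. The constants $c,C$, and those in asymptotic notation, are absolute.

### 1.3 Problem Formulation

Fix any norm $\|\cdot\|$ on $\mathbb R^k$. A *persistent sketch with error $\Delta$* returns, for any past window $(s,t]$, a vector within distance $\Delta$ of $x_t-x_s$.

Any 1-Lipschitz estimator applied to this vector loses at most $\Delta$. For example, a median of counters is 1-Lipschitz in $\ell_\infty$, which gives the point query guarantee of [22]. One may also take the rows of $A$ to be the queries of interest. Our lower bounds then apply to every data structure that answers those queries with the required additive error.

A *weighted sample* assigns real weights $w_1,\dots,w_m$ to the updates and answers with $\sum_{s<j\le t}w_ja_{e_j}$. Its *size* is the number of nonzero weights.

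Space means what is kept between updates. We do not charge for $A$, or for tables determined by $A$, the norm, $m$ and $\Delta$.

DEFINITION 1.1 (MASKING RADIUS). *A mask is a random vector $Z\in\mathbb R^k$ with $\mathrm{tv}(Z,Z+a_i)\le1/2$ for all $i$. The masking radius $W$ is the infimum of all $r$ for which some mask satisfies $\|Z\|\le r$ almost surely.*

A mask is thus an additive noise that makes the sketch $(0,1/2)$-differentially private. We have $\max_i\|a_i\|/2\le W<\infty$, and allowing deletions does not change $W$.

### 1.4 Our Results

Assume $\Delta\ge W$.

#### *Arbitrary streams.*

An online rule selects a weighted sample of expected size at most $18mW/\Delta$, whose error never exceeds $\Delta$ (Theorem 3.1). If $mW/\Delta\ge Ck\omega$, this is optimal up to a constant among samples with $\sum_j|w_j|\le3m$, even offline ones (Theorem 5.2). Under the same condition, every encoding needs $\Omega(mW/\Delta)$ bits (Theorem 5.1).

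#### *Random streams.*

A deterministic streaming algorithm uses $O(k\log m+mW^2/\Delta^2)$ words in expectation for every $P$ (Theorem 4.1). If $\Delta\ge CW\log\log4n$ and $mW^2/\Delta^2\ge C(n+k)\omega^2$, it uses $O(mW^2/\Delta^2)$ *bits*. Some $P$ forces this many bits on every encoding (Theorem 5.1).

The same algorithm is correct on all streams. Its worst-case space is within a constant factor of the best deterministic offline encoding, plus $O(k\log m)$ words. We do not bound its running time.

#### *Fast algorithms.*

For $\ell_\infty$ error we keep at most $\pi\sum_t\|a_{e_t}\|_2/\Delta$ updates in expectation, with constant expected overhead in update time (Theorem 6.1). For mean square error per query, the factorization norm $\gamma_2(A)$ replaces $W$. Given the factorization, we attain both rates with $O(k)$ expected arithmetic operations per update, counting stored numbers rather than bits (Theorem 6.2).

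### 1.5 An Illustrating Example

Suppose each request to a web site carries 64 Boolean flags. An analyst wants to know, for any window, how often each flag and each pair of flags was set, with error at most $\Delta=10{,}000$. There are $k=2080$ counters, and one request may increment all of them.

Recording each counter once per $\Delta$ increments takes up to 208 million records for a billion requests. Theorem 6.1 keeps at most $\pi\sqrt{2080}\cdot10^9/\Delta<14.4$ million weighted requests in expectation. Every count in every window is within $\Delta$ with certainty.

## 2. A BASELINE SOLUTION

The baseline of [22] records a counter each time it has moved by about $\Delta$. For $\ell_\infty$ error this takes $O(\sum_t\|a_{e_t}\|_1/\Delta)$ records. For another norm, one first inscribes a cube in the ball of permitted errors.

This loses in two ways. A record repairs only one counter, although a single update may move many. Also, the inscribed cube may be much smaller than the ball. We will repair the error along the columns of $A$, and let it range over a set adapted to the norm.

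## 3. MASK-BASED PERSISTENT SKETCH

### 3.1 Smoothing a Mask

A mask may be supported on a lattice, in which case a dilated copy need not hide one update at all. The following lemma repairs this at a constant cost.

LEMMA 3.1. *For every $D>0$ there is a smooth probability density $\rho$, supported in the ball of radius $D$, such that $\int|\partial_{a_i}\rho|\le18W/D$ for all $i$. In particular, $Z\sim\rho$ satisfies $\mathrm{tv}(Z,Z+a_i)\le9W/D$.*

With probability at least $1/2$, a mask contains a fair coin that decides whether $a_i$ is added. We sum independent masks at scales $1/2,1/4,\dots$, so that these coins become the binary digits of a uniform variable.

### 3.2 The Wrap-Around Sample

Take $\rho$ from Lemma 3.1 with $D=\Delta/2$. As in slice sampling [16], draw a *residual* $R\sim\rho$ and a height $h$ uniform in $(0,\rho(R))$. Put $K=\{y:\rho(y)>h\}$. No further randomness is used.

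**Update.** Let $a=a_{e_t}$. If $R+a\in K$, set $w_t=0$. Otherwise set
$$w_t=\min\{j\ge1:\ R-ja\notin K\}$$
and record $(t,e_t,w_t)$. In both cases, replace $R$ by $R+(1-w_t)a$. Thus a residual that would leave $K$ re-enters at the other side along the same line.

**Historical window query.** Return $\sum_{s<j\le t}w_ja_{e_j}$.

### 3.3 Analysis

THEOREM 3.1. *The wrap-around sample always has error at most $\Delta$ on all windows. On any fixed stream its expected size is at most $18mW/\Delta$, and $\mathrm E[w_t]=1$ whenever $a_{e_t}\ne0$.*

Each update permutes $K$ and preserves volume, so the residual keeps the law $\rho$ forever. No union bound over times or counters is needed.

**Space complexity.** Besides the sample, the algorithm holds $k+1$ real numbers. By Markov's inequality, with probability at least $1/3$ the size is at most $54mW/\Delta$ and the total weight is at most $3m$. Each record then takes $O(1)$ words.

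## 4. CODE-BASED PERSISTENT SKETCH

### 4.1 Codes for Trajectories

The distance between two paths $x,y$ is $\max_t\|x_t-y_t\|$. An *$(L,D)$-code* is a prefix-free set of bit strings, each naming a path of length $L$. The *cost* of a stream is the length of the shortest string whose path is within $D$ of its trajectory. Let $N(L,D)$ be the largest number of streams of length $L$ whose trajectories are pairwise more than $D$ apart.

LEMMA 4.1. *For all $L\le m$ and $D>0$, one $(L,D)$-code has the following properties.*

1. *Every stream costs at most $\log N(L,D)+O(1)$.*
2. *For every $P$, the expected cost is $O(\omega(k+LW^2/D^2))$.*
3. *If $D\ge CW\log\log4n$, then for every $P$ the expected cost is $O(n\omega+LW^2/D^2)$.*

Part 2 extends the piecewise-linear approximation of [22]. Its paths have one slope vector and occasional jumps, each described in $O(1)$ words. Once the slope is subtracted, a random update disturbs the law of the residual only to second order, which explains the square. Part 3 describes a second random stream that stays close to the true one while revealing little about it.

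### 4.2 The Streaming Algorithm

Let $L$ be the largest power of 32 not exceeding $\min\{m,(n+k)\omega\Delta^2/W^2\}$. For $0\le i\le\log_{32}L$, put
$$L_i=L/32^i,\qquad D_i=\Delta/4^{i+1}.$$
In the manner of Bentley and Saxe [3], we partition the past into blocks. A block of level $i$ has length $L_i$. It stores its exact sum and a path within $2D_i$ of its own trajectory.

**Update.** The new update becomes a block of length 1, stored exactly. Whenever there are 32 blocks of level $i+1$, join their paths using the exact sums as offsets. Replace them by one block of level $i$. Its path is the shortest string of the $(L_i,D_i)$-code within $3D_i/2$ of the joined path. Blocks of level 0 are kept forever.

**Historical window query.** Estimate $x_t$ from the exact sums of the earlier blocks and the path of the block containing $t$. Do the same for $x_s$ and subtract.

### 4.3 Analysis

Let $S^*$ be the least length of a deterministic, offline, fixed-length encoding of streams of length $m$ from which every $x_t$ can be recovered within $\Delta$. By Theorem 3.1, $S^*=O(\omega(1+mW/\Delta))$.

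THEOREM 4.1. *Let $\Delta\ge W$. The algorithm above is deterministic and has error at most $\Delta$ on every stream. At any fixed time, its space is:*

1. *$O(S^*+k\omega\log m)$ bits on every stream;*
2. *$O(k\log m+mW^2/\Delta^2)$ words in expectation in the random stream model;*
3. *$O((n+k)\omega^2+mW^2/\Delta^2)$ bits in expectation in that model, if $\Delta\ge CW\log\log4n$.*

## 5. LOWER BOUNDS

The lower bounds need no deletions, and they use only windows that start at 0. An *encoding* may see the whole stream and share free randomness with its decoder. Its output is self-delimiting. For each fixed $t$, it must recover $x_t$ within $\Delta$ with probability at least $7/8$.

THEOREM 5.1. *Let $\Delta\ge W$.*

1. *An encoding that works on every stream has, on some stream, expected length at least $\frac{mW}{256\Delta}-k\omega-1$ bits.*
2. *There is a distribution for which every encoding of i.i.d. streams has expected length at least $\frac{mW^2}{512\Delta^2}-k\omega$ bits. The encoding may know the distribution, and its success probability may be averaged over the stream.*

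THEOREM 5.2. *Let $\Delta\ge W$ and $mW/\Delta\ge Ck\omega$. On some stream, every weighted sample with error $\Delta$ and $\sum_j|w_j|\le3m$ has size at least $c\,mW/\Delta$.*

The idea is that the error of a short encoding is itself a mask. Reading the stream forward shows that the error just before a typical update is almost independent of that update. Reading it backward from the final counters shows the same for the error just after it. These two errors differ by the update, so their law is almost invariant under it. The entropy criterion for random walks on groups [10] rests on a similar principle.

In the worst case, $W$ determines the number of bits only up to the word size, and some gap is unavoidable. The $n\times n$ identity has $W=\Theta(1)$ in $\ell_\infty$ for every $n$. For $m\ge4\Delta\ge4$, it needs $O(m/\Delta)$ bits when $n=1$. In general, runs of $\lceil3\Delta\rceil$ equal elements force $S^*=\Omega((m/\Delta)\log n)$.

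## 6. APPLICATIONS

In this section, real arithmetic and elementary functions take unit time.

**Uniform error on all counters.** An explicit density replaces the $\ell_1$ norm in the baseline bound by the $\ell_2$ norm.

THEOREM 6.1. *For $\ell_\infty$ error $\Delta$, the wrap-around sample with density $\prod_j\frac2\Delta\cos^2(\pi y_j/\Delta)$ on $(-\Delta/2,\Delta/2)^k$ has expected size at most $\frac\pi\Delta\sum_t\|a_{e_t}\|_2$. An update takes expected time $O(1+d)$, where $d$ is the number of counters it changes.*

**Mean square error.** Let $\gamma=\gamma_2(A)$ be the least number such that $A=FV$, where the rows of $F$ have Euclidean norm at most $\gamma$ and the columns $v_i$ of $V$ have Euclidean norm at most 1. It is computed by a semidefinite program [14], and $V$ needs at most $k$ rows.

THEOREM 6.2. *Let $\Delta\ge4\gamma$. Require that each counter in each window have root mean square error at most $\Delta$, averaged also over the stream in the random model.*

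1. *On any fixed stream, an online sample of expected size at most $m\gamma/\Delta$ suffices.*
2. *In the random stream model, $O(k\log m+m\gamma^2/\Delta^2)$ real numbers suffice in expectation.*
3. *Every encoding needs $\Omega(m\gamma/\Delta)-O(k\omega)$ expected bits on some stream, and $\Omega(m\gamma^2/\Delta^2)-O(k\omega)$ for some distribution.*

*Given the factorization, both algorithms take $O(k)$ expected time per update.*

**Rank queries.** Let $A$ be the $n\times n$ prefix-sum matrix with the $\ell_\infty$ norm. The counters are then the ranks of all elements in the window.

COROLLARY 6.1. *For rank queries, $W=\Theta(\log^{3/2}n)$. Under the respective conditions of Section 1.4, the optimal sample size is $\Theta(m\log^{3/2}n/\Delta)$, and the optimal space for the hardest random stream is $\Theta(m\log^3n/\Delta^2)$ bits.*

The lower bound on $W$ comes from the privacy lower bound of [2]. The first bound parallels Wei's recent resolution of Tusnády's problem in the plane [21].

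## 7. CONCLUSION

For long streams and additive error, the cost of making a linear sketch persistent is governed by the noise needed to hide one update. This holds in every norm, and passing to random streams squares the rate. Two questions remain open: a formula for the worst-case number of bits up to a constant, and fast algorithms for general norms.

# APPENDIX

## A. DETAILED PROOFS

### A.1 Proof of Lemma 3.1

We begin with a classical splitting [15], a version of which is used in [11]. Let $Z$ be a mask and fix $i$. Let $\nu$ be the minimum of the laws of $Z$ and $Z-a_i$. It has mass at least $1/2$. Both $\nu$ and its translate by $a_i$ are dominated by the law of $Z$, hence so is their average. We can therefore generate $Z$ as
$$Z=Y_0+\chi\theta a_i,\tag{1}$$
where $\chi\in\{0,1\}$, $\Pr[\chi=1]\ge1/2$, and $\theta$ is a fair bit independent of $(Y_0,\chi)$.

LEMMA A.1. *For every $r>W$ there is a random vector $Z^*$ with $\|Z^*\|\le6r$ that can be generated, for each $i$, as*
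$$Z^*=Y+2^{-J}Ua_i.$$
*Here $U$ is uniform on $[0,1]$ and independent of $(Y,J)$, and $J\ge0$ is an integer with $\mathrm E[2^J]\le4/3$ and $\mathrm E[4^J]\le2$.*

PROOF. Take independent copies $Z_{j,l}$ of a mask of radius at most $r$, and put
$$Z^*=\sum_{j\ge1}2^{-j}\sum_{l=1}^{3j}Z_{j,l}.$$
Its norm is at most $3r\sum_j j2^{-j}=6r$.

Fix $i$ and generate every copy by (1). Call level $j$ *bad* if all its copies have $\chi=0$, which has probability at most $8^{-j}$. Let $J$ be the last bad level, or 0 if there is none. Then $J$ is finite almost surely and $\Pr[J=j]\le8^{-j}$, which gives both moment bounds.

At each level $j>J$, let $\theta_j$ be the bit of the first copy with $\chi=1$. Conditioned on all other variables, these bits are independent and fair. So $U=\sum_{j>J}2^{J-j}\theta_j$ is conditionally uniform. Let $Y$ collect the remaining terms. □

PROOF OF LEMMA 3.1. Conditioning on $(Y,J)$ gives, for $\lambda>0$ and real $s$,
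$$\mathrm{tv}(\lambda Z^*,\lambda Z^*+sa_i)\le\frac{|s|}{\lambda}\mathrm E[2^J]\le\frac{4|s|}{3\lambda}.$$
Choose $\lambda=4D/(27W)$ and $r<9W/8$. The bound becomes $9W|s|/D$, and $\|\lambda Z^*\|\le6r\lambda<D$. Add an independent noise with a smooth density of sufficiently small support. This does not increase total variation. Now divide by $|s|$ and let $s\to0$. □

### A.2 Proof of Theorem 3.1

Let $R_t$ be the residual after time $t$. Given $h$, the point $R_0$ is uniform in the bounded set $K$.

Fix $a\ne0$ and partition $K$ into maximal runs $\{y,y+a,\dots,y+(\ell-1)a\}$. The update sends each point of a run to the next, and the last point to the first. It is thus a bijection of $K$ that is a translation on each of countably many measurable pieces. So it preserves volume, and $(R_t,h)$ has the same law for all $t$.

With $a=a_{e_t}$, it follows that
$$\Pr[w_t\ne0]=\Pr[\rho(R_{t-1}+a)\le h]=\int(\rho(y)-\rho(y+a))^+dy=\mathrm{tv}(R_0,R_0+a).\tag{2}$$
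By Lemma 3.1, this is at most $18W/\Delta$.

The error on $(s,t]$ is $\sum_{s<j\le t}(1-w_j)a_{e_j}=R_t-R_s$, whose norm is at most $\Delta$. Finally, $\mathrm E[R_t]=\mathrm E[R_{t-1}]$ gives $\mathrm E[w_t]=1$. □

Stationarity and (2) hold for real update vectors, and for any density whose sets $\{\rho>h\}$, $h>0$, are bounded.

### A.3 Proof of Lemma 4.1

We construct a constant number of codes and combine them with a tag of $O(1)$ bits. For part 1, number the trajectories of a largest packing. By maximality, every trajectory is within $D$ of one of them.

For parts 2 and 3, let $P'_i$ be proportional to $\lceil(n+1)LP_i\rceil$. Then $P_i\le(1+1/L)P'_i$, so the expected cost under $P$ is at most $e$ times that under $P'$. We may therefore assume that $P$ has a common denominator of at most $2(n+1)L$. Such a $P$ can be written in $O(n\omega)$ bits, and its mean $\mu=\sum_iP_ia_i$ in $O(k\omega)$ bits.

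#### *Proof of part 2: a slope and few jumps.*

Writing out the stream costs $O(L\omega)$ bits, so assume $D>W$. Take $\rho_1$ from Lemma 3.1 with radius $D/8$, and let $\rho=\rho_1*\rho_1$. For $u_i=a_i-\mu$, linearity of the derivative in its direction gives $\int|\partial_{u_i}\rho_1|=O(W/D)$. Hence
$$\int|\partial_{u_i}^2\rho|=\int|\partial_{u_i}\rho_1*\partial_{u_i}\rho_1|=O(W^2/D^2).$$
Define
$$g_i(y)=\rho(y-u_i)-\rho(y)+\partial_{u_i}\rho(y).$$
By Taylor's formula, $\int|g_i|=O(W^2/D^2)$. If $u_i=0$ then $g_i=0$. Otherwise $g_i$ has integral zero on every line parallel to $u_i$.

If $R\sim\rho$ and $i\sim P$ are independent, then $R+u_i$ has density $\bar\rho=\rho+\sum_iP_ig_i$, because $\sum_iP_iu_i=0$. Put
$$\kappa=\rho+\sum_iP_ig_i^+=\bar\rho+\sum_iP_ig_i^-.$$

We turn a sample of $\bar\rho$ into a sample of $\rho$ by repeating the following step. At the point $y$, stop with probability $\rho(y)/\kappa(y)$. With probability $P_ig_i^+(y)/\kappa(y)$, jump to a point of the line $y+\mathbb Ru_i$, chosen with density proportional to $g_i^-$.

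Let $\mathcal T$ be the substochastic kernel of the jumps. Since $g_i^+$ and $g_i^-$ have equal mass on each such line, $\kappa\mathcal T=\sum_iP_ig_i^-$. Thus $\kappa=\bar\rho+\kappa\mathcal T$, and iterating gives
$$\sum_{j\ge0}\bar\rho\,\mathcal T^j\le\kappa.$$
The expected number of jumps is therefore at most $\int\kappa-1=O(W^2/D^2)$. In particular, the procedure stops almost surely. The stopping point has density at most $\kappa\cdot\rho/\kappa=\rho$, and hence exactly $\rho$.

Start with $R_0\sim\rho$. At time $t$, add $u_{e_t}$ and run the procedure to obtain $R_t\sim\rho$. Then
$$x_t=t\mu-(\text{sum of the jumps up to time }t)+R_t-R_0,$$
and $\|R_t-R_0\|\le D/2$.

The code writes $\mu$ and then the time, index $i$ and signed length of each jump. Both ends of a jump lie in the support of $g_i$, so its length is at most $D/2+2\|u_i\|\le9D$. If there are at most $L$ jumps, round their lengths to multiples of $D/(2L)$. This adds error at most $D/2$ and takes $O(\omega)$ bits per jump. If there are more, write out the stream, which again takes $O(\omega)$ bits per jump. The expected number of jumps is $O(LW^2/D^2)$, which proves part 2.

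#### *A noise that leaks little information.*

LEMMA A.2. *If $D\ge CW\log\log4n$, there is a random vector $Z$ with $\|Z\|\le D/2$ such that $I(\xi;Z+a_\xi)=O(W^2/D^2)$ for every random element $\xi$ independent of $Z$.*

PROOF. Take $r=2W$, $\lambda=D/(144W)$ and $\ell=\lfloor D/(8W)\rfloor$. Let $Z$ be the independent sum of three copies of $\lambda Z^*$ and $\ell$ copies of a mask of radius at most $r$. Each of the two groups has norm at most $D/4$. The use of three copies follows [4].

Let $\nu_i$ be the law of $Z+a_i$. We bound two divergences between $\nu_i$ and $\nu_0$. Both are jointly convex and do not increase when independent noise is added.

The first is $\mathrm{hel}^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Represent the three copies as in Lemma A.1, and let $J$ be the largest of their exponents, so that $\mathrm E[4^J]\le6$. After we also condition on the leading digits of the three uniform variables, their sum is a constant plus $\lambda2^{-J}(U_1+U_2+U_3)a_i$, with independent uniform $U_l$. The density of $U_1+U_2+U_3$ has a compactly supported Lipschitz square root. Shifting it by $s$ therefore costs $O(s^2)$ in $\mathrm{hel}^2$. So
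$$\mathrm{hel}^2(\nu_i,\nu_0)=O(\lambda^{-2})=O(W^2/D^2).$$

For the second, apply (1) to the $\ell$ masks. Conditionally, their sum is a constant plus $\mathrm{Bin}(\ell',1/2)\,a_i$, where $\ell'\ge\ell/4$ except with probability $e^{-\ell/8}$. The binomial probabilities satisfy $p(j-1)\le3p(j)$ for $j\le3(\ell'+1)/4$. Hoeffding's inequality then gives
$$\tau:=\max_i\int(d\nu_i-3\,d\nu_0)^+=O(e^{-c\ell}).$$

Let $Q=\frac12\nu_0+\frac1{2n}\sum_{j=1}^n\nu_j$ and $\phi=d\nu_i/dQ\le2n$. By convexity and the triangle inequality, $\mathrm{hel}^2(\nu_i,Q)=O(W^2/D^2)$. Where $\phi>12$ we have $d\nu_i>6\,d\nu_0$, so $\nu_i(\phi>12)\le2\tau$. On $[0,12]$ we have $\phi\ln\phi-\phi+1=O((\sqrt\phi-1)^2)$. Therefore
$$\mathrm{KL}(\nu_i\|Q)=\int(\phi\ln\phi-\phi+1)\,dQ\le O(W^2/D^2)+2\tau\ln2n.$$
The assumption on $D$ makes the last term $O(e^{-c\ell/2})=O(W^2/D^2)$. The mutual information, in nats, is at most $\max_i\mathrm{KL}(\nu_i\|Q)$. □

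#### *Proof of part 3: a second stream.*

Let $Z$ be as in Lemma A.2 and let $\xi\sim P$. Start with $R_0$ distributed as $Z$. At time $t$, put $Y_t=R_{t-1}+a_{e_t}$. Draw $e'_t$ from the conditional law of $\xi$ given $Z+a_\xi=Y_t$, and set $R_t=Y_t-a_{e'_t}$.

By induction, given $e'_{<t}$, both $(R_{t-1},e_t)$ and $(R_t,e'_t)$ are distributed as $(Z,\xi)$. Thus $e'$ is an i.i.d. stream from $P$. Its trajectory differs from that of $e$ by $R_t-R_0$, which has norm at most $D$. By the chain rule,
$$I(e;e')\le H(e')-H(e'\mid e,R_0)=\sum_t\big(H(e'_t)-H(e'_t\mid Y_t)\big)=O(LW^2/D^2).$$

We use the strong functional representation lemma [12]. It states that any pair $(X,Y)$ with finite mutual information $I$ can be realized as $Y=\varphi(X,\Xi)$, where $\Xi$ is independent of $X$ and $H(Y\mid\Xi)\le I+\log(I+1)+4$.

Apply it to $(e,e')$. For almost every value of $\Xi$, the distance bound holds for every $e$ of positive probability. Fix such a value at which $\varphi(e,\Xi)$ has entropy $O(1+LW^2/D^2)$. The code writes $P$, followed by the Huffman codeword of $\varphi(e,\Xi)$. □

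### A.4 Proof of Theorem 4.1

**Error.** By induction, the joined path is within $2D_{i+1}=D_i/2$ of the true trajectory of the block. Every string within $D_i$ of the truth is therefore eligible. So the chosen string is no longer than the cost of the block, and its error is at most $2D_i$. Each prefix has error at most $2D_0=\Delta/2$, and each window at most $\Delta$.

**Block sums.** Put $\eta=W/\Delta\le1$. Each level $i\ge1$ holds at most 31 blocks. Level 0 holds at most
$$\frac mL\le32\Big(1+\frac{m\eta^2}{(n+k)\omega}\Big)\tag{3}$$
blocks. An overhead of $O(k\omega)$ bits per block thus totals $O(k\omega\log m+m\eta^2)$.

**Part 2.** We have $L_iW^2/D_i^2=16\cdot2^{-i}L\eta^2$. By Lemma 4.1(2), the expected cost beyond the overhead is $O(\omega m\eta^2)$ at level 0, and $O(\omega L\eta^2)$ at all other levels together.

**Part 3.** By Lemma 4.1(3) and (3), level 0 costs $O(n\omega+m\eta^2)$ in expectation. The other levels cost $O(\omega L\eta^2)=O((n+k)\omega^2)$ beyond the overhead.

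**Part 1.** The number $N(L,D)$ is nondecreasing in $L$. For integers $j\ge1$ it satisfies
$$N(L,D)^j\le N(jL,D),\qquad N(L,D)\le N(jL,jD).$$
For the first inequality, concatenate members of a packing and consider the first block where two concatenations differ. For the second, repeat each update $j$ times.

It follows that $\log N(L_i,D_i)\le8^{-i}\log N(L,D_0)$, and that $\lfloor m/L\rfloor\log N(L,D_0)\le\log N(m,D_0)$. So all strings together take $O(\log N(m,\Delta/4))$ bits beyond the overhead.

Next,
$$N(m,\Delta/4)\le N(8m,2\Delta)\le2^{8(S^*+k\omega)}.$$
Indeed, if two streams of length $8m$ have the same optimal encodings and the same sums on each of their eight parts, then their trajectories are within $2\Delta$.

Finally, the overhead term $m\eta^2\le m\eta$ is $O(S^*+k\omega)$ by Theorem 5.1(1), whose proof does not use this theorem. □

### A.5 Proof of Theorem 5.1

#### *A hard distribution.*

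LEMMA A.3. *Let $0<D<qW$. There is a distribution $P$ on $\{1,\dots,n\}$ such that every random vector $Z$ with $\Pr[\|Z\|>D]\le1/8$ satisfies*
$$\sum_iP_i\,\mathrm{tv}(Z,Z+qa_i)\ge1/4.$$

PROOF. Suppose such a $Z$ had all $n$ distances at most $1/4$. Conditioning on $\|Z\|\le D$ increases each of them by at most $1/4$. Dividing by $q$ would then give a mask of radius $D/q<W$, which is impossible.

Consider the set of $y\in\mathbb R^n$ such that some admissible $Z$ has $\mathrm{tv}(Z,Z+qa_i)\le y_i$ for all $i$. It is convex, since laws can be mixed, and it is disjoint from $(-\infty,1/4)^n$. A separating hyperplane has a nonnegative normal, which we normalize to obtain $P$. A similar separation step appears in [9]. □

#### *Reading the stream in both directions.*

LEMMA A.4. *Let $\xi_1,\dots,\xi_T$ be i.i.d., equal to $0$ with probability $1/2$ and to $i$ with probability $P_i/2$. Let $\Gamma$ satisfy $I(\xi;\Gamma)\le B$. For each $t$, let $Z_t$ be a function of $(\Gamma,\xi_{<t})$ and let $Z'_t$ be a function of $(\Gamma,\xi_{>t})$. Suppose that for some $b>0$ the probabilities $\beta_t=\Pr[Z'_t\ne Z_t+ba_{\xi_t}]$ have average at most $\beta$. Then for some $t$,*
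$$\sum_iP_i\,\mathrm{tv}(Z_t,Z_t+ba_i)\le2\sqrt{2B/T}+2\beta.$$

PROOF. Put $I_t=I(\xi_t;Z_t)$ and $I'_t=I(\xi_t;Z'_t)$. By independence, $I_t\le I(\xi_t;\Gamma\mid\xi_{<t})$, so $\sum_tI_t\le B$. The chain rule in the reverse order gives $\sum_tI'_t\le B$.

Let $\zeta$ be a copy of $\xi_t$ independent of everything else. Compare in turn the pairs
$$(\zeta,Z_t+ba_\zeta),\quad(\xi_t,Z_t+ba_{\xi_t}),\quad(\xi_t,Z'_t),\quad(\zeta,Z'_t).$$
By Pinsker's inequality, the distance from the first to the last is at most
$$\sqrt{I_t/2}+\beta_t+\sqrt{I'_t/2}\le\sqrt{I_t+I'_t}+\beta_t.$$
That distance equals
$$\tfrac12\mathrm{tv}(Z_t,Z'_t)+\tfrac12\sum_iP_i\,\mathrm{tv}(Z_t+ba_i,Z'_t),$$
which is at least $\frac12\sum_iP_i\,\mathrm{tv}(Z_t,Z_t+ba_i)$ by the triangle inequality. Average over $t$ and use concavity of the square root. □

PROOF OF THEOREM 5.1. Let $q=\lfloor\Delta/W\rfloor+1\le2\Delta/W$, and take $P$ from Lemma A.3 with $D=\Delta$. Choose $b\in\{q,1\}$ and put $T=\lfloor m/b\rfloor$. If $T=0$, the claimed bound is trivial. Otherwise form a stream by repeating each $\xi_t$ exactly $b$ times and padding with zeros.

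Suppose the encoding has expected length $S$ on this stream and gives estimates $\hat x_t$, with $\hat x_0=0$. Let $\Gamma$ consist of the coins, the encoding and the exact vector $x_m$. Then $I(\xi;\Gamma)\le B:=S+k\omega$. Set
$$Z_t=x_{(t-1)b}-\hat x_{(t-1)b},\qquad Z'_t=x_{tb}-\hat x_{(t-1)b}.$$
Since $x_{tb}=x_m-b\sum_{j>t}a_{\xi_j}$, Lemma A.4 applies with $\beta=0$. Every $Z_t$ is admissible in Lemma A.3.

For $b=q$, the two lemmas give $1/4\le2\sqrt{2B/T}$. So $B\ge T/128$, which proves part 1.

For $b=1$ the stream is i.i.d. Since $\mathrm{tv}(Z,Z+qa)\le q\,\mathrm{tv}(Z,Z+a)$, we get $1/4\le2q\sqrt{2B/m}$. So $B\ge m/(128q^2)$, which proves part 2. □

### A.6 Proof of Theorem 5.2

Real weights can carry unlimited information, so we first round them.

LEMMA A.5. *Let $s_1,\dots,s_\ell$ be reals and $u_1,\dots,u_\ell$ be columns of $A$. There are integers $z_j$ and powers of two $d_j\ge1$ such that $\sum_jd_j\le2\ell$, $|s_j-z_j/d_j|\le1$, and*
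$$\Big\|\sum_{j\le t}(s_j-z_j/d_j)u_j\Big\|\le13W\quad\text{for all }t.$$

PROOF. Take $Z^*$ with $r=13W/12$, and let $R_0$ have its law. At step $j$, draw a representation $R_{j-1}=Y+2^{-J}Uu_j$ from its conditional law given $R_{j-1}$. Set
$$d_j=2^J,\qquad z_j=\lfloor U+d_js_j\rfloor,\qquad R_j=R_{j-1}+(s_j-z_j/d_j)u_j.$$
This replaces $U$ by the fractional part of $U+d_js_j$, which is again uniform given $(Y,J)$. So $R_j$ has the law of $Z^*$, and $\|R_t-R_0\|\le12r=13W$ almost surely. Since $\mathrm E[\sum_jd_j]\le4\ell/3$, some outcome has all the stated properties. □

PROOF OF THEOREM 5.2. Let $q=\lfloor2\Delta/W\rfloor+1\le3\Delta/W$, and take $P$ from Lemma A.3 with $D=2\Delta$. Use the stream of Section A.5 with $b=q$. It has $T=\Theta(mW/\Delta)$ runs of length $q$.

Suppose every such stream has a sample as in the theorem with size at most $\beta T$, where $\beta<1/2$ is a constant. Fix one sample for each stream. Let $s_t$ be its total weight in run $t$, taken to be 0 if $\xi_t=0$.

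Put $\lambda=\Delta/(13W)$ and apply Lemma A.5 to the nonzero values $s_t/\lambda$. Set $\hat s_t=\lambda z_t/d_t$ at these positions and $\hat s_t=0$ elsewhere. The vectors
$$Z'_t=\sum_{j\le t}(q-\hat s_j)a_{\xi_j},\qquad Z_t=Z'_{t-1}$$
have norm at most $2\Delta$. Let $\Gamma=(\hat s,Z'_T)$. Then $Z_t$ is determined by $(\Gamma,\xi_{<t})$ and $Z'_t$ by $(\Gamma,\xi_{>t})$. Also $Z'_t=Z_t+qa_{\xi_t}$ for all but $\beta T$ values of $t$.

We count the possible $\Gamma$. Put $\ell=\lfloor\beta T\rfloor$.

- The positions have $\sum_{j\le\ell}\binom Tj$ choices.
- The denominators sum to at most $2\ell$, so they have at most $4^\ell$ choices. The fractional parts of the $z_t/d_t$ then have at most $\prod_td_t\le4^\ell$ choices.
- The integer parts have total magnitude at most $3m/\lambda+2\ell=O(T)$. They have at most $2^\ell\binom{O(T)}{\ell}$ choices.
- Given these, $Z'_T$ is determined by $x_m$ and the integer vector $(\max_td_t)\sum_t(z_t/d_t)a_{\xi_t}$. These take $O(k\omega)$ bits.

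Hence $I(\xi;\Gamma)\le B=O(\beta\log(1/\beta)T+k\omega)$. Lemmas A.3 and A.4 give $1/4\le2\sqrt{2B/T}+2\beta$. This is false when $\beta$ is a small enough constant and $C$ is large enough. □

### A.7 Proofs for Section 6

PROOF OF THEOREM 6.1. Let $\psi=\sqrt\rho$. Expanding $\int(\partial_a\psi)^2$, the mixed terms vanish by symmetry and the rest sum to $\pi^2\|a\|_2^2/\Delta^2$. By (2) and Cauchy–Schwarz, an update $a$ is recorded with probability at most
$$\tfrac12\int|\partial_a\rho|=\int\psi\,|\partial_a\psi|\le\pi\|a\|_2/\Delta.$$
If we maintain $\log\rho(R)$, a membership test for $K$ reads only the coordinates where $a\ne0$. An update makes $1+w_t$ tests, and $\mathrm E[w_t]\le1$. □

PROOF OF THEOREM 6.2. *Part 1.* Run the wrap-around sample on the vectors $v_i$, with $v_0=0$, using $\rho=N(0,\sigma^2I)$ and $\sigma=\Delta/(2\gamma)$. Each coordinate of the error $F(R_t-R_s)$ has root mean square at most $2\gamma\sigma=\Delta$. By (2), an update is recorded with probability at most $1/(\sigma\sqrt{2\pi})\le\gamma/\Delta$.

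*Part 2.* Divide time into epochs $(t_0,2t_0]$ for $t_0=1,2,4,\dots$. At the start of an epoch, store the exact sum $\sum_{j\le t_0}v_{e_j}$, let $\hat\mu$ be this sum divided by $t_0$, and set $R=0$.

Let $p=16\gamma^2/\Delta^2$. On an update $v=v_{e_t}$, with probability $p$ record $(t,e_t,\langle v,R\rangle)$ and subtract $\langle v,R\rangle v$ from $R$. This is the least-mean-squares step of [24]. Then, in all cases, add $v-\hat\mu$ to $R$. The stored data determine $\sum_{j\le t}v_{e_j}-R_t$ and take the stated space. It remains to bound $R_t$.

Let $\mu=\mathrm E[v]$ and $\Sigma=\mathrm E[vv^\top]$. Let $G_j=I-v_{e_j}v_{e_j}^\top$ if update $j$ is recorded, and $G_j=I$ otherwise. Put $\Phi_j=G_t\cdots G_{j+1}$. With sums over $t_0<j\le t$,
$$R_t=\sum_j\Phi_j(v_{e_j}-\mu)+\sum_j\Phi_j(\mu-\hat\mu).\tag{4}$$
Since $\|v\|_2\le1$, we have $\mathrm E[G_j^2]\preceq I-p\Sigma$. Therefore
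$$p\,\mathrm E[\Phi_j\Sigma\Phi_j^\top]\preceq\mathrm E[\Phi_j\Phi_j^\top]-\mathrm E[\Phi_{j-1}\Phi_{j-1}^\top].$$
Summing gives $\Lambda:=\sum_j\mathrm E[\Phi_j\Sigma\Phi_j^\top]\preceq I/p$.

In the first sum of (4), $v_{e_j}-\mu$ is centered and independent of all later steps. The cross terms vanish, so its second moment matrix is at most $\Lambda$. In the second sum, $\mu-\hat\mu$ is independent of the $\Phi_j$ and has second moment at most $\Sigma/t_0$. There are at most $t_0$ terms, so Cauchy–Schwarz gives the bound $\Lambda$ again. Each counter in each window thus has root mean square error at most $4\gamma/\sqrt p=\Delta$.

*Part 3.* We use a covariance argument as in [8]. Call $Z$ admissible if each of its coordinates has second moment at most $\Delta^2$. Suppose an admissible $Z$ has $\mathrm{tv}(Z,Z+qa_i)\le1/4$ for all $i$, and let $\Sigma_Z=\mathrm E[ZZ^\top]$.

For any $y$, the event $|\langle y,Z\rangle|\le2\sqrt{y^\top\Sigma_Zy}$ has probability at least $3/4$. If $q|\langle y,a_i\rangle|>4\sqrt{y^\top\Sigma_Zy}$, the same event for $Z+qa_i$ would have probability at most $1/4$, a contradiction. Thus $q^2a_ia_i^\top\preceq16\Sigma_Z$.

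It follows that $a_i=\Sigma_Z^{1/2}y_i$ with $\|y_i\|_2\le4/q$. The rows of $\Sigma_Z^{1/2}$ have norm at most $\Delta$, so $\gamma\le4\Delta/q$.

Admissible laws form a convex set. Hence the conclusion of Lemma A.3 holds for them with $q=\lfloor4\Delta/\gamma\rfloor+1$. The proof of Theorem 5.1 now applies with this $q$. □

PROOF OF COROLLARY 6.1. The dyadic decomposition gives $\gamma=O(\log n)$. Let $Z=Fg$ with $g\sim N(0,4I)$. Then $\mathrm{tv}(Z,Z+a_i)\le1/4$, and $\|Z\|_\infty=O(\gamma\sqrt{\log n})$ with probability at least $7/8$. Conditioning on this event gives a mask, so $W=O(\log^{3/2}n)$.

For the converse we use Theorem 1 of [2]. For fixed $\varepsilon\in(0,1)$ and sufficiently small fixed $\delta>0$, every $(\varepsilon,\delta)$-differentially private mechanism for the prefix sums of a vector in $\{0,1\}^n$ has worst-case expected $\ell_\infty$ error $\Omega(\log^{3/2}n)$. Adding the noise of Lemma 3.1 with $D=9W/\delta$ is such a mechanism, and its error is at most $D$. So $W=\Omega(\log^{3/2}n)$.

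The space bounds follow from Theorems 3.1, 4.1, 5.1 and 5.2. □
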